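# A Short Proof that Distributed Convolution Structures Approximate Convolution Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanzotto and Dell'Arciprete state that convolution kernels on discrete sets are approximated by dot products of vectors built with shuffled circular convolution. Their argument takes five lemmas and relies on experiments for its central claim, that composed vectors are nearly orthonormal. We give a short and complete proof for the same composition function. It consists of one linear identity, one counting argument and one second moment. It also gives an explicit failure probability, with no factor counting the substructures.

## 1. Introduction

Much of the data from which machines learn comes as strings and trees. Convolution kernels (Haussler, 1999) compare two such objects by a weighted count of the substructures they share. The underlying feature spaces are expressive, but they are usually too large to be handed to a linear learner.

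Zanzotto and Dell'Arciprete (n.d.), hereafter ZD, replace the feature vector of an object $x$ with a *distributed convolution structure* $D(x)\in\mathbb R^d$. Their main result, Theorem 1, is the inequality

$$\mathbb P\big(|\langle D(x),D(y)\rangle-K(x,y)|<\varepsilon\vartheta(x,y)\big)>1-|S(x)||S(y)|\theta. \tag{1}$$

Here $S(x)$ is the set of substructures of $x$, and $\vartheta(x,y)$ is the product of the total weights of $S(x)$ and $S(y)$. The parameter $\theta$ measures near orthonormality: it bounds the probability that the dot product of two substructure vectors misses Kronecker's delta by more than $\varepsilon$.

*Why $\theta$ is small* is the real question. The same two permutations and the same terminal vectors are reused throughout a structure. Hence, the inputs of a composition depend on each other and on the composition function itself.

Earlier arguments meet this difficulty in three ways: (1) *idealizing the composition*, (2) *testing it* and (3) *using fresh randomness*. The first is the approach to tree kernels of Zanzotto and Dell'Arciprete (2012), who assume an ideal function and observe that it cannot exist. The second is that of ZD, who prove a bound for independent Gaussian vectors and check experimentally that composed vectors resemble them. The third is that of tensor sketches (Pham & Pagh, 2013; Ahle et al., 2020). These have complete proofs, but for different constructions, with independent randomness at each position.

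In this paper, we prove (1) by following indices instead of vectors. Shuffled circular convolution sends two basis vectors to a basis vector, so it defines a hash function on binary trees. The second moment of a dot product is a sum of collision probabilities of this hash function, and a direct count bounds each of them by $O(1/d)$. Beyond elementary probability, the proof uses only Isserlis' formula for Gaussian moments.

Section 2 contains the whole proof. Section 3 shows that the conventions under which we read (1) are needed, and examines the constant. Section 4 compares the proof with earlier work.

## 2. The Proof: Distributed Convolution Kernels by Counting Collisions

We proceed in two stages. Section 2.1 writes the error of the kernel as a weighted sum of errors on substructures. Section 2.2 bounds those errors and derives the theorem.

### 2.1 Preliminaries and Reduction to Substructures

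#### 2.1.1 Structured Objects, Kernels and Vectors

An object is either a *terminal*, that is, an element of a ground set $G$, or a non-terminal. A kernel $K$ is specified by:

- weights $\omega_g\ge0$ for the terminals;
- a finite set $R(x)$ of decompositions $\bar{\mathbf x}=(x_1,\dots,x_M)$, with $M=|\bar{\mathbf x}|\ge1$, for each non-terminal $x$;
- kernels $K_1,K_2,\dots$ of the same kind for the parts.

The recursion is assumed to terminate.

The *shuffled circular convolution* is $\mathbf u\odot\mathbf v=\Phi_1\mathbf u*\Phi_2\mathbf v$, where $*$ is circular convolution and $\Phi_1,\Phi_2$ are the matrices of permutations $\pi_1,\pi_2$ of $\mathbb Z_d$. Equivalently, $\odot$ is the bilinear map that acts on the standard basis by

$$\mathbf e_i\odot\mathbf e_j=\mathbf e_{\pi_1(i)+\pi_2(j)}. \tag{2}$$

Iterated products $\bigodot$ are bracketed from the right. The permutations are uniformly random, and each terminal has a vector $\upsilon(g)\sim\mathcal N(0,\frac1d\mathbb I_d)$. All of these are independent, and they are drawn only once.

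**Definition 1** *The convolution kernel $K$ and its distributed convolution structure $D$ are*

$$K(x,y)=\begin{cases}\omega_x\omega_y\delta(x,y)&\text{if }x,y\in G\\[2pt] \displaystyle\sum_{\substack{\bar{\mathbf x}\in R(x),\ \bar{\mathbf y}\in R(y)\\|\bar{\mathbf x}|=|\bar{\mathbf y}|}}\ \prod_iK_i(x_i,y_i)&\text{if }x,y\notin G\\ 0&\text{otherwise,}\end{cases}$$

$$D(x)=\begin{cases}\omega_x\upsilon(x)&\text{if }x\in G\\[2pt] \displaystyle\sum_{\bar{\mathbf x}\in R(x)}\bigodot_iD_i(x_i)&\text{otherwise,}\end{cases}$$

*where $\delta$ is Kronecker's delta and $D_i$ is the distributed convolution structure of $K_i$.*

These are Definitions 1 and 4 of ZD. Their padding with an empty object of weight zero has the same effect as the condition $|\bar{\mathbf x}|=|\bar{\mathbf y}|$.

#### 2.1.2 One Recursion for Kernels and Distributed Structures

A *substructure* is a terminal or a tuple of substructures. Its vector is defined by $\Upsilon(g)=\upsilon(g)$ and $\Upsilon((a_1,\dots,a_M))=\bigodot_i\Upsilon(a_i)$.

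Take the substructures as an orthonormal basis of a real vector space. Extend $\Upsilon$ linearly, and extend the formation of tuples multilinearly. Now run the recursion for $D$ in this space:

$$F(x)=\omega_x\,x\ \text{ if }x\in G,\qquad F(x)=\sum_{\bar{\mathbf x}\in R(x)}\big(F_1(x_1),\dots,F_M(x_M)\big)\ \text{ otherwise.}$$

Expanding gives $F(x)=\sum_{a\in S(x)}\omega^x_a\,a$. As in ZD, $S(x)$ is $\{x\}$ for a terminal and $\bigcup_{\bar{\mathbf x}\in R(x)}S_1(x_1)\times\dots\times S_M(x_M)$ otherwise. The coefficient $\omega_a^x\ge0$ is the weight of $a$, summed over its occurrences in $x$. Put

$$\vartheta(x,y)=\sum_{a\in S(x),\,b\in S(y)}\omega^x_a\omega^y_b,\qquad \Delta_{ab}=\langle\Upsilon(a),\Upsilon(b)\rangle-\delta(a,b).$$

**Lemma 1** *For all objects $x$ and $y$,*

$$\langle D(x),D(y)\rangle-K(x,y)=\sum_{a\in S(x),\,b\in S(y)}\omega^x_a\omega^y_b\,\Delta_{ab}.$$

**Proof:** The identities

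$$\langle(u_1,\dots,u_M),(v_1,\dots,v_M)\rangle=\prod_i\langle u_i,v_i\rangle,\qquad \Upsilon((u_1,\dots,u_M))=\bigodot_i\Upsilon(u_i)$$

hold for basis vectors, hence for all vectors. Moreover, tuples are orthogonal to terminals and to tuples of other lengths. Thus $\langle F(x),F(y)\rangle$ and $\Upsilon(F(x))$ satisfy the two recursions of Definition 1, so they equal $K(x,y)$ and $D(x)$. Expand and subtract. □

#### 2.1.3 Substructures as Binary Expressions

An *expression* is a symbol or an ordered pair $s\cdot t$ of expressions, that is, a binary tree with labeled leaves. The vector $\Upsilon(a)$ is computed along the expression $\hat a$, where $\hat g=g$ and the expression of $(a_1,\dots,a_M)$ is $\hat a_1\cdot(\hat a_2\cdot(\cdots\hat a_M))$. We also write $\Upsilon(\hat a)$ for this vector.

A kernel is *written unambiguously* if different elements of $\bigcup_xS(x)$ have different expressions. Every kernel can be written in this way.

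**Case 1** Each kernel in the recursion has its own fixed number $M\ge2$ of parts. Then nothing has to be changed. A leaf encodes a terminal. In any other expression, the first $M-1$ left subtrees along the rightmost branch and the remaining subtree are $\hat a_1,\dots,\hat a_M$. These are decoded recursively.

**Case 2** Otherwise, append a new terminal $q$ of weight 1 to every decomposition in the recursion. Each product in the definition of $K$ gains a factor 1, so $K$, $|S(x)|$ and $\vartheta$ are unchanged. The left subtrees along the rightmost branch are now exactly the expressions of the parts before $q$, and again they are decoded recursively. ZD use a reserved symbol for the same purpose in their Definition 3.

### 2.2 From Collisions of Indices to the Approximation of Kernels

#### 2.2.1 Different Expressions Rarely Collide

Consider expressions whose symbols are variables, possibly repeated. Give each variable $z$ a uniform value $h(z)\in\mathbb Z_d$, independently of the other variables and of the permutations. Following (2), set

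$$h(u\cdot v)=\pi_1(h(u))+\pi_2(h(v)). \tag{3}$$

The next proof adapts a counting technique from the analysis of cipher block chaining (Bernstein, 2005; Nandi, 2006; see also Patarin, 2008).

**Lemma 2** *If $s\ne t$ are expressions with at most $n$ leaves each, then $\mathbb P(h(s)=h(t))<24n^2/d$.*

**Proof:** Let $W$ be the set of distinct subexpressions of $s$ and $t$, including $s$ and $t$. It has $m<4n$ elements, of which $k$, say, are variables. A *table* consists of an entry $H_z\in\mathbb Z_d$ for each variable $z\in W$ and two entries $P_w,Q_w\in\mathbb Z_d$ for each $w\in W$. There are $d^{k+2m}$ tables. Extend $H$ to $W$ by $H_{u\cdot v}=P_u+Q_v$, and call the table *good* if each of $H$, $P$ and $Q$ is injective on $W$.

For $w\neq w'$, each of the equations $H_w=H_{w'}$, $P_w=P_{w'}$ and $Q_w=Q_{w'}$ contains some entry exactly once. It therefore holds for a fraction $1/d$ of the tables. Hence, the fraction of good tables is at least $1-3\binom m2/d>1-24n^2/d$.

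Say that a table is *realized* if $h(z)=H_z$ for all its variables, and $\pi_1(H_w)=P_w$ and $\pi_2(H_w)=Q_w$ for all $w\in W$. In that case $H=h$ on $W$, by induction using (3). So at most one table is realized, and if it is good then $h(s)\ne h(t)$.

A good table prescribes, for each permutation, distinct values at $m$ distinct points. It is therefore realized with probability

$$d^{-k}\,\big(d(d-1)\cdots(d-m+1)\big)^{-2}\ \ge\ d^{-k-2m}.$$

Summing over the good tables gives $\mathbb P(h(s)\ne h(t))>1-24n^2/d$. □

#### 2.2.2 Composed Vectors are Nearly Orthonormal

We use the formula of Isserlis (1918). If $\xi_1,\dots,\xi_r$ are centered and jointly Gaussian, with repetitions allowed, then

$$\mathbb E\prod_\ell\xi_\ell=\sum_p\ \prod_{\{\ell,\ell'\}\in p}\mathbb E[\xi_\ell\xi_{\ell'}],$$

where $p$ ranges over the partitions of $\{1,\dots,r\}$ into pairs. There are $(r-1)!!=1\cdot3\cdots(r-1)$ such pairings for even $r$, and none for odd $r$. Put

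$$c_n=24n^2\,(4n-1)!!.$$

**Lemma 3** *If $s$ and $t$ are expressions over $G$ with at most $n$ leaves each, then*

$$\mathbb E\big(\langle\Upsilon(s),\Upsilon(t)\rangle-\delta(s,t)\big)^2<c_n/d.$$

**Proof:** Write $X=\langle\Upsilon(s),\Upsilon(t)\rangle$ and $\delta=\delta(s,t)$. Regard $s$ and $t$ as disjoint trees, and let $g_\ell$ be the terminal at leaf $\ell$. Expanding the vector at each leaf in the standard basis and using (2),

$$X=\sum_{\mathbf i}\mathbf 1\big[s(\mathbf i)=t(\mathbf i)\big]\prod_\ell\upsilon(g_\ell)_{i_\ell}. \tag{4}$$

Here $\mathbf i$ assigns an index $i_\ell\in\mathbb Z_d$ to every leaf, and $s(\mathbf i),t(\mathbf i)$ are the values that rule (3) then gives to the two roots. The square $X^2$ is the analogous sum over the leaves of $s,t$ and of two copies $s',t'$, with two indicators.

Fix the permutations and apply Isserlis' formula, with $\mathbb E[\upsilon(g)_i\upsilon(g')_j]=\delta(g,g')\delta(i,j)/d$. A pairing $p$ of the leaves contributes only if it is *admissible*, meaning that paired leaves carry the same terminal. Paired leaves must also have the same index, and the factor $1/d$ turns the sum over this index into an average. Each pair thus acts as one independent uniform variable.

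Let $s_p,t_p,s'_p,t'_p$ be the expressions obtained by labeling each leaf with the variable of its pair. Averaging over the permutations as well,

$$\mathbb EX=\sum_p\mathbb P\big(h(s_p)=h(t_p)\big),\qquad \mathbb EX^2=\sum_p\mathbb P\big(h(s_p)=h(t_p),\ h(s'_p)=h(t'_p)\big).$$

The sums range over the admissible pairings of the leaves of two and of four trees, respectively.

Now $s_p$ and $t_p$ are the same expression exactly when $s=t$ and $p$ pairs every leaf of $s$ with the corresponding leaf of $t$. The same holds for $s'_p$ and $t'_p$. So, if $s=t$, each sum has exactly one pairing for which its equations are identities, and this pairing contributes 1. If $s\ne t$, there is no such pairing. By Lemma 2, every other pairing contributes less than $24n^2/d$. As there are at most $(4n-1)!!$ pairings,

$$\mathbb EX\ge\delta\qquad\text{and}\qquad\mathbb EX^2<\delta+c_n/d.$$

Since $\delta^2=\delta$, we obtain $\mathbb E(X-\delta)^2=\mathbb EX^2-2\delta\,\mathbb EX+\delta\le\mathbb EX^2-\delta<c_n/d$. □

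#### 2.2.3 The Approximation Theorem

Part (a) below is the inequality of ZD. Part (b) proves the near orthonormality on which it rests, and removes the factor $|S(x)||S(y)|$.

**Theorem 1** *Let $K$ be any convolution kernel on discrete sets, written unambiguously as in Section 2.1.3, and let $D$ be its distributed convolution structure. Let $\varepsilon>0$, let $x,y$ be objects with $\vartheta=\vartheta(x,y)>0$, and let $A$ be the event*

$$K(x,y)-\varepsilon\vartheta<\langle D(x),D(y)\rangle<K(x,y)+\varepsilon\vartheta.$$

*(a) For every $\theta$ such that $\mathbb P(|\Delta_{ab}|<\varepsilon)>1-\theta$ for all $a\in S(x)$ and $b\in S(y)$,*

$$\mathbb P(A)>1-|S(x)||S(y)|\theta.$$

*(b) If the expressions of the substructures in $S(x)\cup S(y)$ have at most $n$ leaves, then $\theta=c_n/(\varepsilon^2d)$ has this property. For this value, moreover, $\mathbb P(A)>1-\theta$.*

**Proof:** Let $E=\langle D(x),D(y)\rangle-K(x,y)$, so that $A$ is the event $|E|<\varepsilon\vartheta$. By Lemma 1, $E/\vartheta$ is a convex combination of the $\Delta_{ab}$.

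(a) If all $|\Delta_{ab}|$ are below $\varepsilon$, so is $|E/\vartheta|$. Apply the union bound.

(b) Unambiguity gives $\delta(a,b)=\delta(\hat a,\hat b)$, so $\mathbb E\Delta_{ab}^2<c_n/d$ by Lemma 3. By convexity of the square, also $\mathbb E(E/\vartheta)^2<c_n/d$. Apply Markov's inequality to $\Delta_{ab}^2$ and to $(E/\vartheta)^2$. □

Two boundary cases deserve a remark. If $\vartheta=0$, then $E=0$ and the approximation is exact. Also, ZD define near orthonormality with $|\Delta_{ab}|\le\varepsilon$, which gives the same probability. Indeed, for fixed permutations, (4) is a non-constant polynomial in Gaussian variables, so it takes any given value with probability zero.

## 3. Scope and Limits of the Theorem

ZD leave three points implicit: which vectors $\theta$ refers to, how the end of a decomposition is recognized in $D$, and how the permutations are chosen. This section justifies our reading of each. Nothing here is used in Section 2, and all weights in the examples are 1.

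### 3.1 The Failure Probability Must Depend on Size

Let $R(x)=\{(g,\dots,g)\}$ with $n\ge2$ parts, so that $K(x,x)=\vartheta(x,x)=|S(x)|=1$. By (2), the sum of the coordinates is multiplicative under $\odot$. The coordinates of $\upsilon(g)$ sum to a standard Gaussian $Z$, so those of $D(x)$ sum to $Z^n$. The Cauchy–Schwarz inequality gives $\|D(x)\|^2\ge Z^{2n}/d$. Hence, for $y=x$, $\varepsilon\le1$ and any permutations,

$$1-\mathbb P(A)\ \ge\ \mathbb P\big(|Z|\ge(2d)^{1/(2n)}\big)\ \ge\ \exp\big(-C(2d)^{1/n}\big), \tag{5}$$

where $C$ is an absolute constant.

Terminal vectors alone are nearly orthonormal with $\theta=e^{-\Omega(d)}$ for fixed $\varepsilon$, by standard Chernoff bounds. Appendix E of ZD suggests using their $\theta$ in (1). With that value, (1) is false for large $d$, as (5) with $n=2$ shows. Thus $\theta$ must refer to the composed vectors.

Next, take $\varepsilon=1$ and $d=n^n$ in (5). The failure probability is at least $e^{-2Cn}$, so any constant that could replace $c_n$ in Theorem 1(b) is at least $n^ne^{-2Cn}$. Our constant is at most $24n^2(4n)^{2n}$. Growth of the form $n^{\Theta(n)}$ is therefore unavoidable in such a bound.

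### 3.2 Variable Numbers of Parts Need a Marker

Let $R(x)=\{(g_1,g_2,g_3)\}$, $R(y)=\{(g_1,z)\}$ and $R(z)=\{(g_2,g_3)\}$. Then $K(x,x)=1$ and $K(x,y)=0$, with $\vartheta=1$ in both cases. Without a marker, $D(x)=D(y)$. For $\varepsilon\le1/2$, one of the two approximations then fails with probability at least $1/2$ in every dimension.

### 3.3 The Permutations Can Be Fixed, but Not Arbitrarily

It is not enough that $\Phi_1$ and $\Phi_2$ be different and non-circulant. For $d\ge3$, the permutations $\pi_1(i)=-i$ and $\pi_2(i)=1-i$ satisfy both conditions, but they make $\odot$ commutative. Then $(g_1,g_2)$ and $(g_2,g_1)$ have the same vector. We therefore follow the random shuffling mentioned in Appendix A of ZD.

Most fixed pairs do work. Given the permutations, the mean square in Lemma 3 depends on $(s,t)$ only up to a renaming of terminals. This leaves a finite number $r_n$ of cases, whose sum has expectation below $r_nc_n/d$. Let $0<\gamma<1$. By Markov's inequality, all but a fraction $\gamma$ of the pairs $(\pi_1,\pi_2)$ satisfy Lemma 3 for all these cases at once, with $r_nc_n/\gamma$ in place of $c_n$. For each such pair, Theorem 1 holds with this constant over the choice of terminal vectors alone.

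## 4. Discussion and Conclusions

The proof is shorter than that of ZD because it asks less of the composed vectors. It never needs them to be Gaussian or independent. Their Lemmas 1 and 5 become our Lemma 1, since $K$ and $D$ are two images of one recursion. Their Lemma 2, a polarization argument for independent Gaussian vectors, is not needed. Their Lemmas 3 and 4, and their experiments on non-commutativity, normality and near orthogonality, give way to the decoding in Section 2.1.3 and our Lemmas 2 and 3. A reader who grants near orthonormality, as ZD do, needs only Lemma 1 and the proof of Theorem 1(a).

The ingredients come from two families of earlier work. A *first family* is tensor representations and their sketches. The map $F$ is the usual tensor-product feature map of a convolution kernel, and compressing such products by circular convolution is due to Plate (1995). Reading convolution as addition of hashed indices, and bounding a variance through collisions, is the method of Pagh (2013) and Pham and Pagh (2013). Ahle et al. (2020) iterate it along a fixed tree with an independent sketch at each node. Related analyses concern other binding operations: Clarkson, Ubaru and Yang (2023) treat coordinatewise products of distinct sign vectors, and Lo (2026) shows that reusing sign vectors as roles across levels can give different trees the same code.

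A *second family* is the analysis of hash functions. Counting collision-free tables of intermediate values is the idea of Bernstein (2005), which Nandi (2006) applies to constructions on acyclic graphs, and it is a form of Patarin's (2008) technique. The bound on $H_w=H_{w'}$ is the standard one for tabulation hashing (Carter & Wegman, 1979). Our contribution is to connect the two families through Isserlis' formula, which handles repeated terminals and leaves only collisions under the reused permutations. We know of no earlier proof of near orthonormality for nested shuffled circular convolutions.

Finally, Theorem 1(b) is a worst-case guarantee. For substructures of bounded size it gives an error of order $\vartheta/\sqrt d$, however many substructures there are. Its constant is too large to account for the accuracy that ZD observe with $d=16384$.

## Appendix A. Symbols

| Symbol | Meaning |
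|---|---|
| $G$, $R(x)$, $S(x)$ | terminals, decompositions of $x$, substructures of $x$ |
| $F(x)$, $\omega_a^x$ | feature vector of $x$ and its coefficient on $a$ |
| $\upsilon(g)$, $\Upsilon(a)$, $D(x)$ | vectors in $\mathbb R^d$ of a terminal, a substructure and an object |
| $\hat a$ | binary expression of the substructure $a$ |
| $h(s)$ | index in $\mathbb Z_d$ of an expression in variables |
| $\Delta_{ab}$ | $\langle\Upsilon(a),\Upsilon(b)\rangle-\delta(a,b)$ |
| $c_n$ | $24n^2(4n-1)!!$ |

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., & Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *Proceedings of SODA*. arXiv:1909.01410.

Bernstein, D. J. (2005). A short proof of the unpredictability of cipher block chaining. Manuscript.

Carter, J. L., & Wegman, M. N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences*, *18*(2), 143–154.

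Clarkson, K. L., Ubaru, S., & Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

Haussler, D. (1999). Convolution kernels on discrete structures. Tech. rep., University of California at Santa Cruz.

Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, *12*, 134–139.

Lo, K. I. (2026). The limits of binding in dual encoders. arXiv:2608.15971.

Nandi, M. (2006). A simple and unified method of proving unpredictability. Cryptology ePrint Archive, Paper 2006/264.

Pagh, R. (2013). Compressed matrix multiplication. *ACM Transactions on Computation Theory*, *5*(3).

Patarin, J. (2008). The "coefficients H" technique. In *Selected Areas in Cryptography*.

Pham, N., & Pagh, R. (2013). Fast and scalable polynomial kernels via explicit feature maps. In *Proceedings of KDD*. Extended version with corrected analysis: arXiv:2505.08146.

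Plate, T. A. (1995). Holographic reduced representations. *IEEE Transactions on Neural Networks*, *6*(3), 623–641.

Zanzotto, F. M., & Dell'Arciprete, L. (2012). Distributed tree kernels. In *Proceedings of ICML*. arXiv:1206.4607.

Zanzotto, F. M., & Dell'Arciprete, L. (n.d.). Distributed convolution kernels on countable sets. Manuscript, University of Rome "Tor Vergata".
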